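\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Optimal Sparse Networks for Private Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The private gossip algorithm hides the source of a message by passing the message along a random walk. For the asynchronous setting with an attacker who detects each transmission with probability $\alpha$, Jin, Huang and Dai expressed its differential privacy level $\epsilon$ and prediction uncertainty $c$ in closed form, and conjectured that regular networks of small diameter are good for both. We study how far these guarantees can be improved by choosing a sparse network on $n$ nodes, for any fixed $0<\alpha<1$. First, for every integer $d\ge2$, the supremum of $c$ over networks of average degree at most $d$ is determined exactly. For $d\ge3$, only regular networks of large girth approach it. Second, the smallest $\epsilon$ achievable with $n^{1+o(1)}$ edges is determined up to an additive $o(1)$. Networks with hubs attain it, and the star does so exactly when $\alpha\ge(3-\sqrt5)/2$. Third, under a fixed maximum degree $\Delta\ge3$, the smallest $\epsilon$ is $(\gamma+o(1))\ln n$ for an explicit $\gamma>1$, and random regular networks attain it. Consequently, for an integer average degree budget $d\ge3$, no family of networks is asymptotically optimal for both metrics.
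\end{abstract}

\section{Introduction}
\noindent In a gossip protocol, a message travels through a network by repeated contacts between randomly chosen neighbors. Most nodes hear it second hand, which offers some protection to a source who wishes to remain unknown. The amount of protection depends on the protocol and on the network. Methods for finding a source and for hiding it have been developed mainly on trees \cite{shah,fanti}.

Bellet, Guerraoui and Hendrikx \cite{bellet} measured source anonymity by differential privacy \cite{dwork} and by prediction uncertainty. On complete networks, they singled out the private gossip algorithm, in which a node falls silent after forwarding the message once. Jin, Huang and Dai \cite{jin} treated general networks against an attacker who detects each transmission with probability $\alpha$. They proved limits for all protocols in terms of the size, diameter and decay centrality of the network, and found closed forms for the privacy level $\epsilon$ and the prediction uncertainty $c$ of private gossip. Later, Guerraoui \emph{et al.} \cite{guerraoui} analyzed expanders against an attacker who controls a set of nodes. In that model, a random walk on a sufficiently dense near-Ramanujan network is optimal up to an additive constant.

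These works evaluate given networks. The designer of an overlay can choose the network, but can afford only a few links per node. From simulations, in which edges of a regular network are rewired at random, the authors of \cite{jin} informally conjectured that regular networks of small diameter perform well under both metrics. To our knowledge, the best values that a sparse network can reach have not been determined.

We answer this question for private gossip in the asynchronous setting of \cite{jin}, with $\alpha\in(0,1)$ fixed. The results are the following.
\begin{enumerate}
\item No network of average degree at most $d$ has a larger $c$ than both the infinite $d$-regular tree and the limit of large stars. The bound is sharp for every integer $d\ge2$ and every $\alpha$.
\item For integer $d\ge3$, the optimum is approached exactly by the $d$-regular networks whose girth tends to infinity. One node of a different degree already costs a constant that does not depend on $n$.
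\item With $n^{1+o(1)}$ edges, the smallest $\epsilon$ is $\ln(\kappa n)+o(1)$ for an explicit $\kappa=\kappa(\alpha)$. The star attains it exactly when $\alpha\ge(3-\sqrt5)/2$. For smaller $\alpha$, it is approached by joining hubs to a regular network.
\item With fixed maximum degree $\Delta\ge3$, the smallest $\epsilon$ is $(\gamma+o(1))\ln n$ for an explicit $\gamma>1$, and random regular networks attain it.
\end{enumerate}
Read as an extremal statement, the conjecture therefore holds for prediction uncertainty when $d\ge3$, with girth in place of diameter. For differential privacy it holds under a cap on the degrees, and it fails by a polynomial factor in $e^\epsilon$ under a budget on the number of edges.

Comparison with the regular tree is a classical idea, which goes back to Kesten \cite{kesten} and underlies the Alon--Boppana bound \cite{nilli}. A well-known instance under an average degree constraint is the Moore bound for irregular graphs \cite{ahl}. The closest extremal problem we know is that of Johnson and Walters \cite{johnson}, who minimize the average effective resistance for a given number of edges. Stars and regular graphs compete there as well, but other constructions beat both near average degree $3$. For prediction uncertainty, we rule out such constructions by a maximum principle.

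Section~\ref{model} fixes the model. Sections~\ref{secc} and~\ref{sece} treat the two metrics under an edge budget, and Section~\ref{secd} treats bounded degrees. Section~\ref{conclusion} lists open problems. All proofs are in the appendices.

\section{System Model}\label{model}
\subsection{Gossip Protocol}
\noindent A network is a finite, simple, connected graph $G=(V,E)$ with $n\ge2$ nodes. Node $i$ has neighbor set $N_i$ and degree $d_i$. The average degree is $\bar d=2|E|/n$, the diameter is $D_G$, and the girth is the length of a shortest cycle.

In private gossip, one node is active at a time, beginning with the source. The active node pushes the message to a uniformly random neighbor, which becomes the active node. The active nodes $X_0,X_1,\dots$ thus form a simple random walk. We write $A$ for its transition matrix, $\E_j$ for expectation given $X_0=j$, and $\tau_B=\min\{t\ge0:X_t\in B\}$ for the hitting time of a node or set $B$.

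We let the walk run indefinitely. The algorithm as listed in \cite{jin} halts once every node is informed, but its closed forms are derived from the Markov property of the unhalted walk, and those are the quantities we optimize.

\subsection{Time and Threat Models}
\noindent We use the asynchronous setting of \cite{jin}. The attacker knows $G$ and is present from the start. It detects each push independently with probability $\alpha$. It learns the senders of the detected pushes and their order, but not their times. Throughout,
\[
0<\alpha<1 \ \text{ is fixed},\qquad q=1-\alpha .
\]

\subsection{Privacy Model}
\noindent Let $p^{(j)}(\mathcal S)$ be the probability that the attacker's observation lies in $\mathcal S$ when the source is $j$.

\begin{Definition}[\cite{bellet,jin}]
The \textbf{differential privacy level} $\epsilon(G)$ is the least $\epsilon$ such that $p^{(i)}(\mathcal S)\le e^{\epsilon}p^{(j)}(\mathcal S)$ for all $i,j,\mathcal S$. The \textbf{prediction uncertainty} $c(G)$ is the greatest $c$ such that $\sum_{j\ne i}p^{(j)}(\mathcal S)\ge c\,p^{(i)}(\mathcal S)$ for all $i,\mathcal S$.
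\end{Definition}

Small $\epsilon$ and large $c$ are desirable. Under a uniform prior, no observation gives any node a posterior probability above $1/(1+c)$ of being the source.

Let $P(j\to i)=\E_j[q^{\tau_i}]$. This is the probability that the message gets from $j$ to $i$ undetected. By \cite[Lemma 2 and Theorem 2]{jin},
\begin{equation}\label{closed}
e^{-\epsilon(G)}=\min_{j\ne i}P(j\to i),\quad
c(G)=\min_{i}\sum_{j\ne i}P(j\to i).
\end{equation}
Indeed, if all observations in $\mathcal S$ begin with $i$, the Markov property at $\tau_i$ gives $p^{(j)}(\mathcal S)=P(j\to i)\,p^{(i)}(\mathcal S)$.

For comparison, the bounds of \cite[Theorem 1]{jin}, which hold for all protocols, read at zero tolerance
\begin{equation}\label{old}
e^\epsilon\ge\max\Big\{\frac{\alpha}{q^{D_G}},\frac{\alpha(n-1)}q\Big\},\quad
c\le\min_i\sum_{j\ne i}\frac{q^{\mathrm{dist}(i,j)}}{\alpha}.
\end{equation}

\section{Prediction Uncertainty in Sparse Networks}\label{secc}
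\subsection{Green Function and Reference Networks}
\noindent Both metrics can be read from one symmetric matrix. Let $M=\mathrm{diag}(d_i)(I-qA)$, and put
\begin{equation}
K=M^{-1},\qquad x_i=K_{ii},\qquad u_i=\sum_{j\in V}K_{ij}.
\end{equation}
Then $d_jK_{ij}=\sum_{t\ge0}q^tA^t[i,j]$ is the expected discounted number of visits to $j$ from $i$. In particular, $x_i\ge1/d_i$. Define
\[
\phi(t)=\tfrac12\big(\sqrt{1+4q^2t}-1\big),\qquad t\ge0 .
\]

\begin{Lemma}\label{green}
In every network, $P(j\to i)=K_{ij}/x_i$ and $1+c(G)=\min_iu_i/x_i$. Moreover, $\sum_id_iu_i=n/\alpha$, and every node $i$ satisfies
\begin{gather}
\sum_{j\in N_i}(u_i-qu_j)=1=\sum_{j\in N_i}(x_i-qK_{ij}),\label{balance}\\
qK_{ij}\ge\phi(x_ix_j)\quad\text{for all }j\in N_i.\label{twopoint}
\end{gather}
\end{Lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{appgreen}.
\end{IEEEproof}

On a tree, \eqref{twopoint} is an equality, and it is a known relation between Green functions \cite{aomoto}. Without any constraint on the links, the design problem has the expected answer.

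\begin{Lemma}\label{complete}
Every network satisfies
\[
c(G)\le\frac{q(n-1)}{q+\alpha(n-1)},\qquad e^{\epsilon(G)}\ge1+\frac{\alpha(n-1)}{q},
\]
with equality for the complete network. The star with $n\ge3$ nodes has $e^\epsilon=1+(n-1)(1-q^2)/q^2$, and its prediction uncertainty tends to $c_\star:=q^2/(1-q^2)$ as $n\to\infty$.
\end{Lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{appcomplete}.
\end{IEEEproof}

The other reference network is the regular tree.

\begin{Definition}
For real $d\ge1$, let $F_d$ be the unique root in $(0,1)$ of
\begin{equation}\label{Feq}
F=q\Big(\frac1d+\frac{d-1}{d}F^2\Big),
\end{equation}
and define $c_d$ from it as follows:
\begin{equation}
F_d=\frac{2q}{d+\sqrt{d^2-4(d-1)q^2}},\qquad c_d=\frac{q(1-F_d)}{\alpha}.
\end{equation}
\end{Definition}

For integer $d\ge2$, conditioning on the first step shows that $F_d=P(j\to i)$ for adjacent nodes of the infinite $d$-regular tree. By \eqref{Feq}, $F_d$ decreases continuously to $0$ as $d$ grows, and $F_d<q/(d-1)$ for $d\ge2$.

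\subsection{The Optimal Prediction Uncertainty}

\begin{Theorem}\label{thmc}
Every network with average degree at most $d$ satisfies
\begin{equation}\label{cbound}
c(G)\le\max\{c_d,\,c_\star\}.
\end{equation}
For every integer $d\ge2$, the right-hand side is the supremum of $c(G)$ over these networks. For $d\ge3$, we have $c_d>c_\star$.
\end{Theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{appc}.
\end{IEEEproof}

\begin{Remark}
The second term in \eqref{cbound} is needed. For $d=2$, large stars beat every ring when $q^3+2q^2>2$, that is, for $\alpha$ below about $0.16$.

Hubs are also what makes the bound delicate. A walk that passes through a hub rarely returns to its start, so a sparse network can have much smaller return probabilities than the regular tree. Averaging over nodes, as in Lemma~\ref{complete}, then gives too little. The proof examines instead a single node, which maximizes $u_i$ minus a suitable multiple of $x_i$.
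\end{Remark}

The optimal networks can be described completely.

\begin{Theorem}\label{thmgap}
Let $d\ge3$ be an integer.
\begin{enumerate}
\item There is $\eta=\eta(d,\alpha)>0$ such that every network with $\bar d\le d$ that is not $d$-regular has $c(G)\le c_d-\eta$.
\item A sequence of networks with $\bar d\le d$ satisfies $c\to c_d$ if and only if its members are eventually $d$-regular and their girth tends to infinity.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{appgap}.
\end{IEEEproof}

\begin{Remark}
The rewiring experiment of \cite{jin} replaces an edge $(i,j)$ by an edge $(i,k)$, which preserves the average degree. By Theorem~\ref{thmgap}, one such replacement in a regular network of large girth lowers $c$ by a constant, however large the network is. The diameter does not enter the characterization.
\end{Remark}

\section{Differential Privacy in Sparse Networks}\label{sece}
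\noindent By \eqref{closed}, a large $c$ only requires each node to be confusable with enough other nodes, which may all be nearby. A small $\epsilon$ requires it to be confusable with every other node. This leads to different optimal networks. Let $\alpha_0=(3-\sqrt5)/2\approx0.382$, and define
\begin{equation}\label{kappa}
\kappa=\begin{cases}
\alpha(1+\sqrt\alpha)^2/q,&\alpha\le\alpha_0,\\[2pt]
(1-q^2)/q^2,&\alpha\ge\alpha_0.
\end{cases}
\end{equation}

\begin{Theorem}\label{thme}
Every sequence of networks with $n\to\infty$ and $|E|=n^{1+o(1)}$ satisfies
\begin{equation}\label{ebound}
\epsilon(G)\ge\ln(\kappa n)-o(1).
\end{equation}
The constant $\kappa$ is optimal for every $\alpha$:
\begin{enumerate}
\item Stars have $\epsilon=\ln(\kappa n)+o(1)$ if and only if $\alpha\ge\alpha_0$.
\item For every $\eta>0$ there is $d$ such that, for all large $n$, some network with $n$ nodes and $\bar d\le d$ has $\epsilon\le\ln(\kappa n)+\eta$.
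\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{appe}.
\end{IEEEproof}

\begin{Remark}
The term $\alpha(n-1)/q$ in \eqref{old} is asymptotically exact for the complete network. Theorem~\ref{thme} shows that sparsity multiplies it by $(1+\sqrt\alpha)^2$ when $\alpha\le\alpha_0$, and by $1+1/q$ when $\alpha\ge\alpha_0$. In the latter range, a budget of $n^{1+o(1)}$ edges is asymptotically worth no more than $n-1$ edges.

In the construction for $\alpha<\alpha_0$, each ordinary node spends about a fraction $\sqrt\alpha/q$ of its links on hubs. A smaller fraction keeps the walk near its source for too long. A larger fraction makes the walk spend too many steps at the hubs, where it gives no cover to ordinary nodes.
\end{Remark}

\section{Differential Privacy in Bounded-Degree Networks}\label{secd}
\noindent Hubs are unavailable when each node can maintain only a bounded number of links. The leading term of $\epsilon$ then changes. For an integer $\Delta\ge3$, let
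\begin{equation}\label{gamma}
\gamma_\Delta=\frac{\ln(1/F_\Delta)}{\ln(\Delta-1)}>1+\frac{\ln(1/q)}{\ln(\Delta-1)} .
\end{equation}

\begin{Theorem}\label{thmd}
For every integer $\Delta\ge3$ there is $C=C(\Delta,\alpha)$ such that every network with maximum degree at most $\Delta$ satisfies
\begin{equation}\label{dbound}
\gamma_\Delta\ln n-C\le\epsilon(G)\le D_G\ln(1/F_\Delta).
\end{equation}
The minimum of $\epsilon(G)$ over these networks is $\gamma_\Delta\ln n+O(\ln\ln n)$. When $\Delta n$ is even, a uniformly random $\Delta$-regular graph satisfies the same estimate with probability tending to one.
\end{Theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{appd}.
\end{IEEEproof}

\begin{Remark}
On networks of diameter $(1+o(1))\log_{\Delta-1}n$, the bound \eqref{old} gives the coefficient $\max\{1,\ln(1/q)/\ln(\Delta-1)\}$ in front of $\ln n$. By \eqref{gamma}, the true coefficient for private gossip exceeds the sum of these two terms. By \eqref{dbound}, every such network of maximum degree $\Delta$ is optimal to leading order, in agreement with the conjecture of \cite{jin}.
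\end{Remark}

Theorems~\ref{thmgap} and~\ref{thmd} together show that the two metrics conflict.

\begin{Corollary}\label{conflict}
For every integer $d\ge3$ there are $\eta,C>0$, depending only on $d$ and $\alpha$, such that every network with $\bar d\le d$ satisfies
\[
c(G)\le c_d-\eta\qquad\text{or}\qquad\epsilon(G)\ge\gamma_d\ln n-C .
\]
\end{Corollary}

Under the same budget, $c\to c_d$ and $\epsilon=\ln n+O(1)$ are each achievable separately. Table~\ref{table} evaluates the results for the parameters simulated in \cite{jin}.

\begin{table}[h]
\centering
\caption{Best possible guarantees for $\alpha=1/2$ and large $n$}\label{table}
\begin{tabular}{lll}
\toprule
Constraint&Smallest $e^\epsilon$&Supremum of $c$\\
\midrule
None&$n$ (complete)&$1$ (complete)\\
$\bar d\le10$&$(3+o(1))n$ (star)&$0.9488\ldots$ (regular)\\
$\max_id_i\le10$&$n^{1.3528\ldots+o(1)}$ (regular)&$0.9488\ldots$ (regular)\\
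\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Future Works}\label{conclusion}
\noindent We have found sharp limits on what the choice of a sparse network can do for asynchronous private gossip. For integer average degree at least $3$, regular networks of large girth are optimal for prediction uncertainty. For differential privacy, networks with hubs are optimal under a nearly linear edge budget, and random regular networks are optimal to leading order under a degree cap.

Three questions are left open. Theorem~\ref{thmc} holds for non-integer $d$, but we do not determine the supremum for general non-integer $d$. For $\alpha<\alpha_0$, our construction approaches the constant $\kappa$ only as the average degree grows, and the best constant for a fixed average degree is unknown. Finally, the same design problem can be posed for the candidate sets and the delayed monitoring studied in \cite{jin}.

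\appendices

\section{Proof of Lemma \ref{green}}\label{appgreen}
\begin{IEEEproof}
The matrix $M$ has diagonal entries $d_i$, entries $-q$ on edges, and zeros elsewhere. It is symmetric and strictly diagonally dominant, hence positive definite. By the Neumann series, $M$ and all its principal submatrices have entrywise nonnegative inverses.

Splitting a walk from $j$ at its first visit to $i$ gives $K_{ji}=P(j\to i)K_{ii}$. Since $K$ is symmetric and $P(i\to i)=1$, \eqref{closed} gives $1+c=\min_iu_i/x_i$. The equalities in \eqref{balance} are $(Mu)_i=1$ and $(MK)_{ii}=1$. Summing the first over $i$ yields $\alpha\sum_id_iu_i=n$.

Let $i,j$ be adjacent and let $U=V\setminus\{i,j\}$. The inverse of the $2\times2$ block of $K$ on $\{i,j\}$ is a Schur complement of $M$. Comparing off-diagonal entries,
\[
\frac{-K_{ij}}{x_ix_j-K_{ij}^2}=-q-M_{iU}(M_{UU})^{-1}M_{Uj}\le-q .
\]
Hence $qK_{ij}+(qK_{ij})^2\ge q^2x_ix_j$, which is \eqref{twopoint}.
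\end{IEEEproof}

\section{Proof of Lemma \ref{complete}}\label{appcomplete}
\begin{IEEEproof}
By Lemma~\ref{green},
\[
1+c\le\frac{\sum_id_iu_i}{\sum_id_ix_i}=\frac{n/\alpha}{\operatorname{tr}(I-qA)^{-1}} .
\]
The eigenvalues of $A$ are real, lie in $[-1,1]$, and sum to zero. One of them is $1$. By convexity of $\mu\mapsto1/(1-q\mu)$, the trace is smallest when all the others equal $-1/(n-1)$. The complete network gives equality in both steps. There, conditioning on the first step gives $P(j\to i)=q/(q+\alpha(n-1))$ for $j\ne i$. This proves the bound on $c$. The bound on $\epsilon$ follows from $c\ge(n-1)e^{-\epsilon}$.

In the star, let $h$ be the value of $P$ from the center to a leaf. Then $h=q(1+(n-2)qh)/(n-1)$, so
\[
h=\frac{q}{(n-1)(1-q^2)+q^2}.
\]
The value is $qh$ between two leaves and $q$ from a leaf to the center. Thus $e^\epsilon=1/(qh)$ and $c=h+(n-2)qh\to c_\star$.
\end{IEEEproof}

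\section{Proof of Theorem \ref{thmc}}\label{appc}
\noindent Put
\[
\beta_d=\frac1{1+c_d}=\frac{\alpha}{1-qF_d},\qquad
\xi_d=\frac{\beta_d}{\alpha d}=\frac{F_d}{q(1-F_d^2)},
\]
where the last equality is a rearrangement of \eqref{Feq}. The function
\[
\sigma(\theta)=\frac{\phi(\theta^2)}{\theta}=\frac{2q^2}{\theta^{-1}+\sqrt{\theta^{-2}+4q^2}}
\]
is continuous and strictly increasing for $\theta>0$. Substitution gives $\phi(\xi_d^2)=F_d^2/(1-F_d^2)$, and therefore
\begin{equation}\label{sigma}
\sigma(\xi_d)=qF_d=1-\alpha/\beta_d .
\end{equation}

The next lemma is the maximum principle behind Theorems~\ref{thmc} and~\ref{thmgap}.

\begin{Lemma}\label{maxprinciple}
Let $\alpha\le\beta\le1-q^2$, and suppose that $v_i:=\beta u_i\ge x_i$ for all $i$. Define
\begin{gather*}
\theta_i=\frac{v_i-\alpha x_i}{q},\qquad\theta=\max_i\theta_i,\qquad
\omega=\beta\sigma(\theta)-(\beta-\alpha),\\
a_i=\frac{x_i}{\theta},\qquad b_i=\frac1{d_i}\sum_{j\in N_i}a_j .
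\end{gather*}
Then $x_i\le v_i\le\theta_i\le\theta$, and every node satisfies
\begin{equation}\label{key}
q\Big(1-\frac{\theta_i}{\theta}\Big)\ge(1-q^2-\beta)(1-b_i)+\omega a_ib_i .
\end{equation}
In particular, $\sigma(\theta)\le1-\alpha/\beta$.
\end{Lemma}
\begin{IEEEproof}
We have $\theta_i-v_i=\alpha(v_i-x_i)/q\ge0$. This gives the first claim, and shows that $a_i,b_i\in(0,1]$. By \eqref{balance},
\begin{equation}\label{zero}
\sum_{j\in N_i}\big[(v_i-qv_j)-\beta x_i+\beta qK_{ij}\big]=0 .
\end{equation}
Since $v_i=q\theta_i+\alpha x_i$ and $v_j\le q\theta+\alpha x_j$,
\[
v_i-qv_j\ge-q(\theta-\theta_i)+q\alpha(\theta-x_j)+\alpha x_i .
\]
Since $\phi$ is concave and $\phi(0)=0$, \eqref{twopoint} gives
\[
qK_{ij}\ge\phi(a_ia_j\theta^2)\ge a_ia_j\,\theta\,\sigma(\theta).
\]
Insert these bounds in \eqref{zero} and divide by $d_i\theta$:
\begin{align*}
q\Big(1-\frac{\theta_i}\theta\Big)
&\ge q\alpha(1-b_i)-(\beta-\alpha)a_i+\beta\sigma(\theta)a_ib_i\\
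&=(1-b_i)\big(q\alpha-(\beta-\alpha)a_i\big)+\omega a_ib_i .
\end{align*}
Now $q\alpha-(\beta-\alpha)a_i\ge q\alpha+\alpha-\beta=1-q^2-\beta$, which proves \eqref{key}. At a node with $\theta_i=\theta$, \eqref{key} forces $\omega\le0$, which is the last claim.
\end{IEEEproof}

We also use the standard comparison with the tree. Let $d\ge2$ be an integer, and let $Z_t$ be the length of the path $X_0,\dots,X_t$ after immediate backtracks are repeatedly erased. While the walk steps from nodes of degree $d$, $Z_t$ evolves as the distance from the root of a walk on the $d$-regular tree. On that tree, the expected discounted number of visits to the root from distance $k$ is
\begin{equation}\label{tree}
\frac{F_d^{\,k}}{1-qF_d}=F_d^{\,k}\,d\,\xi_d .
\end{equation}

\begin{Lemma}\label{girth}
A $d$-regular network of girth $k$, with $d\ge2$, satisfies
\[
\alpha(q/d)^k\le\frac1{1+c(G)}-\beta_d\le q^k .
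\]
\end{Lemma}
\begin{IEEEproof}
Here $u_i=1/(\alpha d)$ for all $i$, so the middle expression equals $\alpha\max_i(dx_i-d\xi_d)$. For the walk from $i$, $Z_t=0$ implies $X_t=i$. By \eqref{tree},
\[
dx_i-d\xi_d=\sum_{t\ge0}q^t\Pr(X_t=i,\ Z_t>0).
\]
A closed walk with $Z_t>0$ contains a cycle, so the sum is at most $q^k/\alpha$. If $i$ lies on a shortest cycle, one trip around it contributes $(q/d)^k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thmc}]
As $d$ grows, $c_d$ increases continuously to $q/\alpha>c_\star$. If $c_d<c_\star$, we may therefore increase $d$ until $c_d=c_\star$, which changes neither the hypothesis $\bar d\le d$ nor the right-hand side of \eqref{cbound}. So assume $c_d\ge c_\star$, or equivalently $\beta_d\le1-q^2$.

Suppose that $c(G)>c_d$, and take $\beta=\beta_d$ in Lemma~\ref{maxprinciple}. By Lemma~\ref{green}, $v_i>x_i$ for all $i$, so $\theta_i>v_i$. Hence
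\begin{equation}\label{thetalow}
\theta>\max_iv_i\ge\frac{\sum_id_iv_i}{\sum_id_i}=\frac{\beta}{\alpha\bar d}\ge\xi_d .
\end{equation}
By \eqref{sigma}, $\sigma(\theta)>1-\alpha/\beta$, contradicting Lemma~\ref{maxprinciple}. This proves \eqref{cbound}.

For every integer $d\ge2$, there are connected $d$-regular graphs of arbitrarily large girth \cite{erdos}. By Lemma~\ref{girth}, they approach $c_d$. Stars have $\bar d<2$ and approach $c_\star$. Finally, $c_d>c_\star$ is equivalent to $F_d<1/(1+q)$, which holds for $d\ge3$ because then $F_d<1/2$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thmgap}}\label{appgap}
\begin{IEEEproof}
Part 2 follows from part 1 and Lemma~\ref{girth}. Suppose part 1 fails. By Theorem~\ref{thmc}, there is then a sequence of networks with $\bar d\le d$, $c\le c_d$ and $c\to c_d$, in each of which the set $B=\{i:d_i\ne d\}$ is nonempty. All limits below are along this sequence. Write $\xi=\xi_d$.

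Take $\beta=1/(1+c)$. Then $\beta\ge\beta_d$ and $\beta\to\beta_d<1-q^2$, so Lemma~\ref{maxprinciple} eventually applies. As in \eqref{thetalow}, $\theta\ge\xi$. Since $\sigma(\theta)\le1-\alpha/\beta\to\sigma(\xi)$, we obtain $\theta\to\xi$ and $\omega\to0$.

\emph{Step 1: nodes of $B$ have a deficit.} We claim that for some $\zeta>0$, eventually
\begin{equation}\label{deficit}
v_i\le\theta-\zeta\qquad\text{for all }i\in B.
\end{equation}
Otherwise, along a subsequence, there are nodes $i\in B$ with $v_i\to\xi$. Then $\theta_i\to\xi$, and \eqref{key} gives $b_i\to1$. Since $x_j\le v_j\le\theta$, the average of $v_j$ over $N_i$ tends to $\xi$. By \eqref{balance},
\[
\frac\beta{d_i}=v_i-\frac q{d_i}\sum_{j\in N_i}v_j\longrightarrow\alpha\xi=\frac{\beta_d}d .
\]
Thus $d_i\to d$, which is impossible for integers $d_i\ne d$.

\emph{Step 2: some nodes are far from $B$.} By \eqref{deficit} and Lemma~\ref{green},
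\[
\zeta\sum_{i\in B}d_i\le\sum_{i\in V}d_i(\theta-v_i)\le n\Big(d\theta-\frac\beta\alpha\Big)=o(n).
\]
Fix an integer $r\ge1$ with $\xi F_d^{\,r}\le\zeta/2$. All nodes outside $B$ have degree $d$, so only $o(n)$ nodes lie within distance $r$ of $B$. By connectivity, there is eventually a node $i$ at distance exactly $r$ from $B$. Let $h=\E_i[q^{\tau_B}]$. Following a shortest path to $B$ shows that $h\ge(q/d)^r$.

\emph{Step 3: at this node, $v_i$ drops more than $x_i$.} Let $v^0=\beta/(\alpha d)$, so that $v^0\to\xi$. By \eqref{balance}, $v-v^0=qA(v-v^0)$ outside $B$. Stopping the walk at $\tau_B$ and using \eqref{deficit},
\[
v_i\le v^0+h(\theta-\zeta-v^0)=\xi-\zeta h+o(1).
\]
On the other hand, run $Z_t$ from $i$ until $\tau_B$, and then continue it as the distance process on the $d$-regular tree. Its visits to $0$ before $\tau_B$ are visits of $X_t$ to $i$, and $Z_{\tau_B}\ge r$. By \eqref{tree}, $d\xi\le dx_i+hF_d^{\,r}d\xi$, so
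\[
x_i\ge\xi-\zeta h/2 .
\]
Therefore $x_i-v_i\ge\frac\zeta2(q/d)^r-o(1)$, which is eventually positive. This contradicts $x_i\le v_i$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thme}}\label{appe}
\noindent For $p\ge0$, let
\[
\Lambda(p)=\frac{q^2p}{\alpha(\alpha+qp)(1+qp)} .
\]
This function increases strictly up to $p=\sqrt\alpha/q$ and decreases strictly afterwards. The condition $\alpha\le\alpha_0$ is equivalent to $\alpha\le q^2$. It follows that
\begin{equation}\label{lambdamax}
1/\kappa=\max_{0\le p\le1}\Lambda(p),
\end{equation}
and that this is also the maximum over all $p\ge0$ when $\alpha\le\alpha_0$.

\begin{IEEEproof}[Proof of the lower bound]
Suppose \eqref{ebound} fails. Then there are constants $\lambda'>\lambda>1/\kappa$ such that $ne^{-\epsilon}\ge\lambda'$ along a subsequence. Put $z_i=1/d_i$. By Lemma~\ref{green},
\begin{equation}\label{flat}
K_{ij}\ge e^{-\epsilon}x_i\ge\lambda'z_i/n\qquad\text{for all }i,j .
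\end{equation}
We use the inner product $\ip fg=\sum_id_if_ig_i$, for which $A$ is self-adjoint with norm $1$. Subscripts that are sets denote blocks of vectors and matrices. Note that $u=z+qAu$.

\emph{Step 1: separating the hubs.} Let $T=\bar d\ln n$, $H=\{i:d_i>T\}$ and $S=V\setminus H$. Since $T=n^{o(1)}$, the integer $L=\lfloor\ln n/(2\ln T)\rfloor$ tends to infinity, while $T^L\le\sqrt n$. Also $\|z\|^2\ge n/\bar d$ and $\|z_H\|^2\le n/T$, so
\begin{equation}\label{zH}
\|z_H\|=o(\|z\|).
\end{equation}
Define
\[
R=(I-qA_{SS})^{-1},\quad y=A_{SH}u_H,\quad\ell=Rz_S,\quad w=qRy .
\]
All of these are entrywise nonnegative, $\|R\|\le1/\alpha$, and $u_S=\ell+w$. In the sum $u_i=\E_i\sum_tq^tz_{X_t}$, the times $t<\tau_H$ contribute $\ell_i$, and the times $t\ge\tau_H$ contribute $w_i$. The times $L\le t<\tau_H$ contribute $r_i$, where
\[
r=(qA_{SS})^L\ell,\qquad\|r\|\le q^L\|z\|/\alpha=o(\|z\|).
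\]

For large $n$, at most $T^L\le\sqrt n$ nodes can be reached from a given $i\in S$ in fewer than $L$ steps without leaving $S$. The sum of $K_{ij}$ over all the other nodes $j$ is at most $w_i+r_i$. By \eqref{flat}, for large $n$,
\begin{equation}\label{cover}
\lambda z_S\le w+r\qquad\text{entrywise.}
\end{equation}
Taking norms and using \eqref{zH} gives $(\lambda-o(1))\|z\|\le\|w\|\le\|u_H\|/\alpha$. So $H$ is nonempty, and $\|z\|=O(\|u_H\|)$. Since $G$ is connected, $A_{SS}$ has spectral radius below $1$.

\emph{Step 2: two quadratic inequalities.} Applying $R$ to \eqref{cover} gives $\ell\le R(w+r)/\lambda$. Take the inner product of
\[
u_H=z_H+qA_{HH}u_H+qA_{HS}(\ell+w)
\]
with $u_H$. The terms involving $z_H$ and $r$ are $o(\|u_H\|^2)$, so
\begin{equation}\label{quad1}
(1-o(1))\|u_H\|^2\le q\ip{u_H}{A_{HH}u_H}+\ip y{f(A_{SS})y},
\end{equation}
where
\begin{align*}
f(\mu)&=\frac{q^2}{1-q\mu}+\frac{q^2}{\lambda(1-q\mu)^2}\\
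&=\sum_{k\ge0}q^{k+2}\Big(1+\frac{k+1}\lambda\Big)\mu^k .
\end{align*}
Next, $I-A$ is positive semidefinite. Evaluating its quadratic form at the vector equal to $u_H$ on $H$ and to $(I-A_{SS})^{-1}y$ on $S$ gives
\begin{equation}\label{quad2}
\ip{u_H}{A_{HH}u_H}+\ip y{(I-A_{SS})^{-1}y}\le\|u_H\|^2 .
\end{equation}
Both terms on the left are nonnegative.

\emph{Step 3: comparing them.} We show that there is $\rho<1$, depending only on $\alpha$ and $\lambda$, such that
\begin{equation}\label{compare}
\ip y{f(A_{SS})y}\le\rho\,\ip y{(I-A_{SS})^{-1}y}.
\end{equation}
Together with \eqref{quad1} and \eqref{quad2}, this gives $1-o(1)\le\max\{q,\rho\}$, a contradiction.

Suppose first that $\alpha\le\alpha_0$. For $\mu\in(-1,1)$ and $p=1-\mu$, direct calculation gives
\[
1-(1-\mu)f(\mu)=\frac{\alpha(1+qp)}{\alpha+qp}\Big(1-\frac{\Lambda(p)}\lambda\Big).
\]
Since $\Lambda(p)\le1/\kappa$ for all $p\ge0$, the right-hand side is at least $\alpha(1-1/(\kappa\lambda))>0$. Then \eqref{compare} follows from the spectral theorem.

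Suppose now that $\alpha>\alpha_0$, so that $\kappa=(1-q^2)/q^2$. The numbers $g_k=q^{k+2}(1+(k+1)\kappa)$ satisfy
\[
g_0=1,\qquad g_1=2q-q^3=1-\alpha(\alpha-q^2)<1 .
\]
The ratios $g_{k+1}/g_k$ decrease with $k$, so $g_k\le1$ for all $k$. The coefficients of $f$ are strictly smaller than the $g_k$ and tend to zero. Their supremum $\rho$ is therefore below $1$. Since $\ip y{A_{SS}^ky}\ge0$ for all $k$, \eqref{compare} follows term by term.
\end{IEEEproof}

\begin{IEEEproof}[Proof of optimality]
By Lemma~\ref{complete}, the star has $e^\epsilon=1+(n-1)/\Lambda(1)$. The maximum in \eqref{lambdamax} is attained at $p=1$ exactly when $\alpha\ge\alpha_0$. This proves part 1.

For part 2, fix an integer $m\ge1$ and an even integer $k\ge0$. Take $N=n-m$ ordinary nodes carrying any $k$-regular graph, and $m$ pairwise nonadjacent hubs, each joined to every ordinary node. Then $\bar d\le k+2m$. Put $p=m/(m+k)$, and assume $N>m+k$.

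From an ordinary node, the time $\tau$ to reach a hub is geometric with parameter $p$, so $h:=\E[q^\tau]=qp/(\alpha+qp)$. From a hub, the expected discounted number of visits to hubs is $1/(1-qh)$. The corresponding number for ordinary nodes is thus
\[
\frac1\alpha-\frac1{1-qh}=\frac q{\alpha(1+qp)} .
\]
By regularity, it is shared equally among the $N$ ordinary nodes. Hence $d_iK_{ji}\ge\Lambda(p)/N$ for every node $j$ and every ordinary node $i$. All degrees are at least $m+k$, so $A^t[i,i]\le1/(m+k)$ for $t\ge1$, and $d_ix_i\le1+q/(\alpha(m+k))$. If $i$ is a hub, then $P(j\to i)\ge q^2/(m+k)$ for all $j$. For large $n$, we conclude that
\[
e^{\epsilon}\le\Big(1+\frac q{\alpha(m+k)}\Big)\frac n{\Lambda(p)} .
\]
It remains to choose $m+k$ large, with $p$ close to the maximizer in \eqref{lambdamax}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thmd}}\label{appd}
\begin{IEEEproof}
Write $F=F_\Delta$ and $s=1/\gamma_\Delta\in(0,1)$, so that $F^s=1/(\Delta-1)$.

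\emph{Upper bound.} By the Markov property,
\begin{equation}\label{super}
P(k\to i)\ge P(k\to j)\,P(j\to i)\qquad\text{for all }i,j,k.
\end{equation}
Let $f_0=P(j\to i)$ be the smallest value of $P$ over adjacent pairs. Conditioning on the first step from $j$ and using \eqref{super},
\[
f_0\ge q\Big(\frac1{d_j}+\frac{d_j-1}{d_j}f_0^2\Big)\ge q\Big(\frac1\Delta+\frac{\Delta-1}\Delta f_0^2\Big).
\]
By \eqref{Feq}, this forces $f_0\ge F$. Applying \eqref{super} along shortest paths gives $e^{-\epsilon}\ge F^{D_G}$.

\emph{Lower bound.} Fix a node $o$ and let $h_j=P(j\to o)\in[e^{-\epsilon},1]$. For adjacent $i,j$, \eqref{super} and $f_0\ge F$ give $h_j/h_i\in[F,1/F]$. If $i\ne o$, the average of $h_j/h_i$ over $j\in N_i$ is $1/q$.

Among distributions on an interval with a given mean, the expectation of a convex function is largest for the one supported on the endpoints. By \eqref{Feq}, that distribution here has mass $1/\Delta$ at $1/F$ and the rest at $F$. For the convex function $t\mapsto t^{s-1}$, we obtain
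\begin{align*}
\frac1{d_i}\sum_{j\in N_i}\Big(\frac{h_j}{h_i}\Big)^{s-1}
&\le\frac{(\Delta-1)F^{s-1}+F^{1-s}}\Delta\\
&=\frac{1/F+(\Delta-1)F}{\Delta}=\frac1q .
\end{align*}
Thus $\psi_j=h_j^{s-1}$ satisfies $qA\psi\le\psi$ away from $o$. At $o$, we have $\psi_o=1$ and $(qA\psi)_o\le1/F$. Consequently,
\[
q^t\psi_{X_t}-\frac1F\sum_{k<t}q^k
\]
is a bounded supermartingale.

For $0<\lambda\le1$, let $B=\{j:h_j\le\lambda\}$. On $B$, we have $\psi\ge\lambda^{s-1}$. Optional stopping, with $q^\infty=0$, gives
\[
\E_o[q^{\tau_B}]\le C_0\lambda^{1-s},\qquad C_0=1+\frac1{\alpha F}.
\]
The expected discounted number of visits to $B$ from $o$ is at most $\E_o[q^{\tau_B}]/\alpha$. It also equals $\sum_{j\in B}d_jK_{oj}$, and $K_{oj}=x_oh_j\ge h_j/\Delta$. Therefore
\[
\big|\{j:\lambda/2<h_j\le\lambda\}\big|\le\frac{2\Delta C_0}\alpha\,\lambda^{-s}.
\]
Summing over all $\lambda=2^{-k}\ge e^{-\epsilon}$ with $k\ge0$ counts every node, so
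\[
n\le\frac{2\Delta C_0}{\alpha(1-2^{-s})}\,e^{s\epsilon}.
\]
This is the lower bound in \eqref{dbound}.

\emph{Attainment.} Bollob\'as and Fernandez de la Vega \cite{bollobas} proved that, for fixed $\Delta\ge3$, a uniformly random $\Delta$-regular graph has diameter at most $\log_{\Delta-1}(n\ln n)+O(1)$ with probability tending to one. For such a graph, \eqref{dbound} gives
\[
\gamma_\Delta\ln n-C\le\epsilon\le\gamma_\Delta\ln(n\ln n)+O(1).
\]
If $\Delta n$ is odd, take such a graph on $n-1$ nodes and subdivide one edge. The maximum degree is unchanged and the diameter grows by at most $2$, so the same estimate holds.
\end{IEEEproof}

\end{document}
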